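# Fluctuations of empirical means for Ising ferromagnets in an arbitrary external field

Claude

*Autonomous unpublished manuscript*

**Summary.** We bound the integrated autocorrelation times of the Metropolis dynamics for Ising ferromagnets, uniformly in an external field which may vary in size and sign. On any finite graph, we couple the plus and minus boundary conditions so that they disagree only inside the boundary cluster of the *zero field* random-cluster model. This strengthens the Ding–Song–Sun inequality to a stochastic domination. On the $L\times L$ square with couplings at most $\beta$, we deduce that all autocorrelation times, in all fields, are bounded by a fixed power of $2L\rho$. Here $\rho$ is the autocorrelation time of the magnetization in zero field with all couplings equal to $\beta$. In particular, the critical model on the square has a polynomial relaxation time in every field. For planar graphs with bounded degrees and arbitrary bounded couplings, we prove a quasi-polynomial comparison with the zero field model at a slightly lower temperature.

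*Mathematics Subject Classification:* 60J27, 60K35, 65C05, 82C20

*Keywords:* Autocorrelation time – External field – Random-cluster model – Monte Carlo methods

## 1. Introduction

Let $G=(V,E)$ be a finite simple graph with $n\ge2$ vertices. Given couplings $J=(J_e)_{e\in E}$ with $J_e\ge 0$, and a field $g\in\mathbb R^V$, consider the probability measure

$$\mu_{J,g}(\sigma)\propto\exp\Big(\sum_{uv\in E}J_{uv}\sigma_u\sigma_v+\sum_{x\in V}g_x\sigma_x\Big),\qquad \sigma\in\{-1,1\}^V .$$

Write $\sigma^x$ for $\sigma$ with the spin at $x$ reversed. The Metropolis dynamics $(X_t)_{t\ge0}$ jumps from $\sigma$ to $\sigma^x$ at rate $1\wedge(\mu_{J,g}(\sigma^x)/\mu_{J,g}(\sigma))$, and we start it at equilibrium. For a non constant observable $h$, put

$$c_{\mathrm{int},h}=\int_0^\infty \mathrm{cov}(h(X_0),h(X_t))\,dt,\qquad \rho_{\mathrm{int},h}=\frac{c_{\mathrm{int},h}}{\mathrm{Var}(h)} .$$

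The empirical mean of $h$ over a long time $t$ has variance equivalent to $2c_{\mathrm{int},h}/t$. The largest integrated autocorrelation time,

$$T(J,g)=\sup_h\rho_{\mathrm{int},h},$$

is the relaxation time, that is, the inverse of the spectral gap. We denote by $\rho_M(J)$ the integrated autocorrelation time of the magnetization $M=\sum_x\sigma_x$ when $g=0$.

Gaudron and Trouvé [9] related the exponential orders of such quantities to the energy landscape, when the state space is fixed and the temperature tends to zero. Their questions came from image segmentation [8]. In the binary version of that problem, $\mu_{J,0}$ is the prior, and the data enter through a field $g$ taking both signs. The constants of [9] depend on the state space, whereas in practice the temperature is fixed and the image is large. We ask here, in this second regime, how much the data can slow the dynamics down. Is $T(J,g)$ controlled, for all $g$, by a single observable of the prior?

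We answer this question in the plane. On the square $\{1,\dots,L\}^2$ there is an absolute constant $C$ such that, for all $\beta>0$, all couplings $J_e\le\beta$ and all fields,

$$T(J,g)\le\big(2L\,\rho_M(\beta)\big)^C,\qquad\text{and}\qquad T(J,g)\le L^C\quad\text{if }\beta\le\beta_c \tag{1}$$

(Theorem 4). Here $\rho_M(\beta)$ refers to constant couplings $\beta$. On any planar graph with bounded degrees and bounded couplings, we obtain for $0<\epsilon\le1$

$$\ln T(J,g)\le C\epsilon^{-1}(\ln n)^2\,\ln\big(2n\,\rho_M((1+\epsilon)J)\big), \tag{2}$$

where $C$ now depends on the two bounds (Theorem 5). For general graphs we bound $T(J,g)$ in terms of a static quantity, the cutwidth of the zero field random-cluster configuration (Theorem 3).

The main difficulty is that a field of both signs destroys the monotonicity of the usual random-cluster representation. Ding, Song and Sun [4] proved that the influence of a set $B$ on a *single* spin is largest in zero field:

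$$\mu_{J,g}(\sigma_v=1\mid\sigma_B\equiv1)-\mu_{J,g}(\sigma_v=1\mid\sigma_B\equiv-1)\le\phi_J^B(v\leftrightarrow B), \tag{3}$$

where $\phi^B_J$ is the zero field random-cluster measure wired on $B$. One can sum (3) over $v$ when its right hand side decays quickly. At and below the critical temperature this gives nothing, and we need a bound on the probability that there is *any* disagreement in a given region. We show in Theorem 2 that the whole set of disagreements can be placed inside the cluster of $B$. The proof explores the edges one at a time. Each time an edge is closed, it leaves behind a field, tuned so that closing the edge is equally likely under the two boundary conditions.

Section 2 collects the facts that we quote. The results are stated in section 3 for general graphs and in section 4 for planar graphs, and they are proved in section 5. Section 6 contains a three-site example showing that a field can raise the relaxation time to a power larger than one.

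Let us compare (1) with earlier work. Lubetzky and Sly [13] proved a polynomial bound at $\beta_c$ for all boundary conditions, with constant couplings and no field in the bulk. For $\beta<\beta_c$, bounds uniform in the field follow from [4] and from the log-Sobolev inequality of Bauerschmidt and Dagallier [1]. The constant in [1] is exponential in the integral of the susceptibility over the inverse temperature. It is polynomial at criticality when the susceptibility has mean field behaviour, but not in two dimensions. Related bounds near the tree uniqueness threshold are given in [17]. We know of no previous polynomial bound for the critical square in an arbitrary field.

## 2. Fundamental estimates for the random-cluster model

**Definition 1.** For $F\subset E$ and $D\subset V$, let $\phi^D_{J,F}$ be the probability measure on subsets $\omega\subset F$ given by

$$\phi^D_{J,F}(\omega)\propto 2^{k_D(\omega)}\prod_{e\in\omega}(e^{2J_e}-1).$$

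Here $k_D(\omega)$ is the number of connected components (clusters) of $(V,\omega)$ once the vertices of $D$ are identified. The edges of $\omega$ are called open. We omit $F$ when $F=E$, and $D$ when $|D|\le1$.

We use the following standard properties [10].

* These measures satisfy the FKG inequality. They increase with $J$, $F$ and $D$ for the stochastic order $\preceq$.
* Given the other edges, $e$ is closed with probability at least $e^{-2J_e}$.
* Giving independent uniform signs to the clusters of $\omega\sim\phi_J$ produces $\sigma\sim\mu_{J,0}$. This is the Edwards–Sokal coupling.
* In any field, the conditional expectation of an increasing function of $\sigma$ given $\sigma_B$ is increasing in $\sigma_B$.

**Notation 1.** For a finite positive measure $\nu$ on spin configurations, not necessarily normalized, we put

$$\mathrm{Var}_\nu(f)=\min_{c\in\mathbb R}\nu\big((f-c)^2\big),\qquad \mathscr E_\nu(f)=\frac12\sum_{\sigma,x}\big(\nu(\sigma)\wedge\nu(\sigma^x)\big)\big(f(\sigma^x)-f(\sigma)\big)^2 .$$

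Both expressions are increasing, homogeneous and superadditive in $\nu$. For $\mu=\mu_{J,g}$, the spectral theorem gives

$$T(J,g)=\sup_f\frac{\mathrm{Var}_\mu(f)}{\mathscr E_\mu(f)},\qquad c_{\mathrm{int},h}=\sup_f\frac{\mathrm{cov}_\mu(f,h)^2}{\mathscr E_\mu(f)} . \tag{4}$$

In zero field, $n\le\mathrm{Var}_\mu(M)\le n^2$ and $\mathscr E_\mu(M)\le2n$. Hence $\rho_M(J)\ge1/2$.

**Notation 2.** On $\mathbb Z^2$ we put $\beta_c=\frac12\ln(1+\sqrt2)$ and $\tau=\tau(\beta)=(2\beta+\ln\tanh\beta)^+$. Thus $\tau=0$ exactly when $\beta\le\beta_c$, and $\tau\le2\beta\le\tau+1$. A dual path is a path of faces which crosses only closed edges. Distances are taken in the sup norm.

**Theorem 1.** *Consider the random-cluster measure with constant couplings $\beta$ on a rectangle of $\mathbb Z^2$, with any boundary condition, and let $r\ge1$ be an integer. There is an absolute constant $c_0>0$ such that the following hold.*

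(i) *If $r\tau\le c_0$, any $2r\times r$ rectangle of faces at distance at least $2r$ from the boundary is crossed in the long direction by a dual path with probability at least $c_0$.*

(ii) *If $\beta>\beta_c$, a face at distance more than $r+1$ from the boundary is joined by a dual path to some face at distance $r$ from it with probability at most $8re^{-\tau r}$.*

*Proof.* For $\beta\le\beta_c$, part (i) follows from the crossing estimates of [6] and monotonicity in $\beta$. For $\beta>\beta_c$, it is the crossing estimate below the correlation length [7] (see also [5]), this length being of order $1/\tau$.

For (ii), the dual configuration is a random-cluster configuration at the inverse temperature $\beta^*<\beta_c$ defined by $\tanh\beta^*=e^{-2\beta}$. The probability in question is therefore at most the magnetization at $\beta^*$ at the centre of a box with plus spins at distance $r$. By the Simon–Lieb inequality [12], this is at most $\sum_{|y|=r}\langle\sigma_0\sigma_y\rangle_{\beta^*}$. By [15], each of the $8r$ terms is at most the correlation at distance $r$ along an axis. That correlation is supermultiplicative in $r$ and has decay rate $\tau$ [14], so it is at most $e^{-\tau r}$. ∎

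## 3. Arbitrary fields on general graphs

Our first result is static, and all the others depend on it.

**Theorem 2.** *Let $G$ be any finite graph, $B\subset V$ a non empty set, $0\le J'\le J$ and $g\in\mathbb R^V$. There is a random triple $(\sigma^+,\sigma^-,\omega)$ such that*

(i) *$\sigma^\pm$ has law $\mu_{J',g}(\,\cdot\mid\sigma_B\equiv\pm1)$, and $\omega$ has law $\phi^B_J$;*

(ii) *$\sigma^+\ge\sigma^-$, and every vertex at which they differ is connected to $B$ in $\omega$.*

The law of $\omega$ does not depend on $g$. For $J'=J$ and $g=0$, the Edwards–Sokal coupling makes the set of disagreements equal to the cluster of $B$, so the domination is optimal. Looking at one vertex gives (3). Looking at a set of vertices gives the following inequality.

**Corollary 1.** *Let $B_1,B_2\subset V$ be disjoint and non empty, and assume that $\phi_J^{B_i}(B_1\not\leftrightarrow B_2)\ge q$ for $i=1,2$. Then for $\mu=\mu_{J',g}$, with $0\le J'\le J$ and $g$ arbitrary, and for all $f$,*

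$$q\,\mathrm{Var}_\mu(f)\le\mu\big(\mathrm{Var}_\mu(f\mid\sigma_{B_1})\big)+\mu\big(\mathrm{Var}_\mu(f\mid\sigma_{B_2})\big).$$

**Definition 2.** The cutwidth $\mathrm{cw}(\omega)$ is the smallest $k$ for which the vertices can be ordered so that at most $k$ edges of $\omega$ leave any initial segment.

**Theorem 3.** *Let $G$ be any graph with $n\ge2$ vertices, and assume that $J_e\le\beta$ for all $e$. Let $k\ge0$ satisfy $\phi_J(\mathrm{cw}(\omega)>k)\le1/(4n)$. Then for all $0\le J'\le J$ and all $g$,*

$$T(J',g)\le12\,n^2\,(ne^{\beta})^{4k}.$$

The classical bound of this type [3] uses the cutwidth of $G$, which is the energy barrier of the zero temperature landscape. Theorem 3 replaces it by the cutwidth of the graph of open edges, which takes entropy into account. In a large box of $\mathbb Z^d$ with $\beta<\beta_c$, for instance, the first is of surface order and the second is at most logarithmic.

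## 4. Autocorrelation times on planar graphs

We now compare $T(J,g)$ with the autocorrelation time of the magnetization in zero field. On the square lattice, the comparison holds at the same temperature.

**Theorem 4.** *There are absolute constants $C$ and $C'$ such that the following hold on $\{1,\dots,L\}^2$, for all $L\ge2$ and $\beta>0$.*

(i) *For all couplings $0\le J_e\le\beta$ and all fields $g$, we have $T(J,g)\le L^Ce^{C\tau(\beta)L}$.*

(ii) *We have $\rho_M(\beta)\ge L^{-C}e^{\tau(\beta)L/C}$.*

(iii) *For $J$ and $g$ as in (i), we have $T(J,g)\le(2L\rho_M(\beta))^{C'}$.*

Part (ii) is a form of the familiar surface order bottleneck. We prove it because we need it for the observable $M$, uniformly in $\beta$.

A boundary condition acts as a field, and a site can be decoupled by giving zero couplings to its edges. Part (i) therefore contains the following statement.

**Corollary 2.** *Consider the Ising model at $\beta_c$ on any subset of an $L\times L$ square of $\mathbb Z^2$, $L\geq 2$, with any fixed boundary spins and any external field. Then $\rho_{\mathrm{int},h}\le L^C$ for every observable $h$.*

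This applies in particular to every realization of a random field.

In segmentation problems the couplings often depend on the local contrast, and the homogeneous model is then a poor reference. The next theorem allows arbitrary couplings in the reference model.

**Theorem 5.** *Let $G$ be a planar graph with $n\ge2$ vertices and degrees at most $\Delta$, where $\Delta\ge1$. Assume that $J_e\le\beta$ for all $e$, and let $0<\epsilon\le1$. Then for all $0\le J'\le J$ and all $g$,*

$$\ln T(J',g)\le \frac{C\Delta}{\epsilon}\,(\beta+\ln n)(\ln n)\,\ln\big(2n\,\rho_M((1+\epsilon)J)\big),$$

*where $C$ is an absolute constant.*

For fixed $\Delta$, $\beta$ and $\epsilon$, a quasi-polynomial bound for the magnetization of the prior with couplings $(1+\epsilon)J$ thus gives a quasi-polynomial bound for all observables of all posteriors with couplings $J$.

## 5. Proof of the results

Section 5.1 constructs the exploration and proves Theorem 2. Section 5.2 turns it into a Poincaré inequality. Section 5.3 gives a lower bound on $\rho_M$ for planar graphs, which is used in the last two subsections.

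### 5.1. Exploration with compensating fields

Since $\phi^B_{J'}\preceq\phi^B_J$, it suffices to prove Theorems 2 and 3 for $J'=J$. We discard the edges with $J_e=0$ and order the others.

A *state* is a triple $(F,D,g)$ with $F\subset E$, $\emptyset\ne D\subset V$ and $g\in\mathbb R^V$. We attach to it the Ising measures $\mu^\pm_{F,D,g}$ with edge set $F$ and field $g$, conditioned on $\sigma_D\equiv\pm1$. The state is *terminal* if no edge of $F$ meets $D$. The two measures then have the same marginal on $V\setminus D$.

Consider a state which is not terminal, and write $\mu^\pm$ for its measures. Let $e=uv$ be the first edge of $F$ meeting $D$, with $u\in D$, and let $b=e^{2J_e}$. For $a\in[-J_e,J_e]$, define on $\{-1,1\}^V$

$$w_0(\sigma)=\exp\big(a(\sigma_u+\sigma_v)-J_e(1+\sigma_u\sigma_v)\big),\qquad w_1=1-w_0=\Big(1-\frac{e^{2a\sigma_u}}{b}\Big)1_{\sigma_u=\sigma_v}. \tag{5}$$

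Both functions take values in $[0,1]$, and $a=0$ gives the Edwards–Sokal splitting. We have

$$\mu^+(w_1)=\Big(1-\frac{e^{2a}}b\Big)\mu^+(\sigma_v=1),\qquad \mu^-(w_1)=\Big(1-\frac{e^{-2a}}b\Big)\mu^-(\sigma_v=-1). \tag{6}$$

The first quantity decreases in $a$ and vanishes at $J_e$. The second increases and vanishes at $-J_e$. We choose the unique $a$ for which they are equal, and call $s$ their common value. By (5),

$$w_0\,\mu^\pm=(1-s)\,\mu^\pm_{F\setminus e,\,D,\,g+a1_v},\qquad w_1\,\mu^\pm=s\,\mu^\pm_{F\setminus e,\,D\cup\{v\},\,g}. \tag{7}$$

With probability $1-s$ we declare $e$ closed and move to the first of these two states. With probability $s$ we declare it open and move to the second. We repeat this until the state is terminal.

This defines a finite binary tree. For a leaf $\theta$, we use the following notation:

* $s_\theta$ is its probability, and $w_\theta$ is the product of the functions $w_0$ or $w_1$ along its branch;
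* $\eta_\theta$ is the set of edges declared open, and $D_\theta$ is the final set $D$;
* $\nu_\theta$ is the common marginal on $V\setminus D_\theta$ of the two final measures.

Every vertex of $D_\theta$ is connected to the initial set $D$ in $\eta_\theta$. Iterating (7) gives

$$\sum_\theta w_\theta=1,\qquad w_\theta\,\mu^\pm=s_\theta\;\delta_{\sigma_{D_\theta}\equiv\pm1}\otimes\nu_\theta . \tag{8}$$

**Lemma 1.** *For every initial state $(F,D,g)$, the law of $\eta_\theta$ under $(s_\theta)$ is stochastically dominated by $\phi^D_{J,F}$.*

*Proof.* We use induction on $|F|$, for all $D$ and $g$ simultaneously. There is nothing to prove for a terminal state. Otherwise keep the notation above, and put $p=\phi^D_{J,F}(e\in\omega)$. We first show that

$$s\le p. \tag{9}$$

If $v\in D$, then $a=0$ and $s=1-1/b=p$.

Assume that $v\notin D$, and let $c=\phi^D_{J,F\setminus e}(v\leftrightarrow D)$. Opening $e$ multiplies the weight of a configuration by $b-1$ if $v\leftrightarrow D$, and by $(b-1)/2$ otherwise. Hence $p/(1-p)=(b-1)(1+c)/2$, that is,

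$$p=\frac{b-1}{b+\frac{1-c}{1+c}} . \tag{10}$$

Define $H^\pm$ by $\mu^\pm_{F\setminus e,D,g}(\sigma_v)=\tanh H^\pm$. For $t\in\mathbb R$, apply (8) and the induction hypothesis to the state $(F\setminus e,D,g+t1_v)$. The vertex $v$ belongs to the final set with probability at most $c$, so that

$$\tanh(H^++t)-\tanh(H^-+t)\le2c .$$

The choice $t=-(H^++H^-)/2$ gives $\tanh\frac{H^+-H^-}{2}\le c$, or equivalently

$$e^{-(H^+-H^-)}\ge\frac{1-c}{1+c}. \tag{11}$$

Restoring the edge $e$, we have $\mu^+(\sigma_v=1)=b/(b+e^{-2H^+})$ and $\mu^-(\sigma_v=-1)=b/(b+e^{2H^-})$. By (6),

$$s=\frac{b-e^{2a}}{b+e^{-2H^+}}=\frac{b-e^{-2a}}{b+e^{2H^-}} .$$

Add the numerators and the denominators of these two equal fractions, and apply the inequality of arithmetic and geometric means to each sum. This gives

$$s=\frac{b-\cosh 2a}{b+\frac12\big(e^{-2H^+}+e^{2H^-}\big)}\le\frac{b-1}{b+e^{-(H^+-H^-)}} .$$

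Together with (10) and (11), this proves (9).

Now let $\psi$ be an increasing function of $\omega$. Let $\psi_1\ge\psi_0$ be its means under $\phi^D_{J,F}$ given that $e$ is open, respectively closed. The corresponding laws of the other edges are $\phi_{J,F\setminus e}^{D\cup\{v\}}$ and $\phi^D_{J,F\setminus e}$. The induction hypothesis, applied to the two states in (7), yields

$$\sum_\theta s_\theta\psi(\eta_\theta)\le s\psi_1+(1-s)\psi_0\le p\psi_1+(1-p)\psi_0=\phi^D_{J,F}(\psi).\qquad∎$$

*Proof of Theorem 2.* Start from $(E,B,g)$. By Lemma 1 and Strassen's theorem, we can couple a leaf $\theta$ of law $(s_\theta)$ with $\omega\sim\phi^B_J$ so that $\eta_\theta\subset\omega$. Put $\sigma^\pm\equiv\pm1$ on $D_\theta$, and let both configurations equal one sample of $\nu_\theta$ elsewhere. Their laws are correct by (8). ∎

*Proof of Corollary 1.* Let $\Pi_i$ be the conditional expectation given $\sigma_{B_i}$. Let $f$ be an increasing function of $\sigma_{B_2}$. Then $\Pi_1f$ is increasing, and Theorem 2 bounds its oscillation:

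$$\mathrm{osc}(\Pi_1f)=\mu(f\mid\sigma_{B_1}\equiv1)-\mu(f\mid\sigma_{B_1}\equiv-1)\le(1-q)\,\mathrm{osc}(f).$$

The same holds with the indices exchanged. Every function $f$ of $\sigma_{B_2}$ is a difference of increasing ones, so $\mathrm{osc}((\Pi_2\Pi_1)^jf)\le C_f(1-q)^{2j}$ for all $j$.

On centred functions, the eigenvalues of the non negative self-adjoint operator $\Pi_2\Pi_1\Pi_2$ are thus at most $(1-q)^2$. On this space we get $\|\Pi_1\Pi_2\|\le1-q$. As for any two orthogonal projections, $\|\Pi_1+\Pi_2\|\le1+\|\Pi_1\Pi_2\|$, and this is at most $2-q$. For centred $f$, the right hand side in the corollary is $\langle f,(2-\Pi_1-\Pi_2)f\rangle$, and the result follows. ∎

### 5.2. Reversing an explored cluster

We prove Theorem 3. The explored set $D_\theta$ is rigid under $w_\theta\mu$, so the dynamics of this measure cannot reverse it. We remedy this by adding a small constant to each factor $w_1$, while keeping all the compensating fields as they are.

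Put $R=n^2e^{2\beta}$, let $\mu=\mu_{J,g}$ and fix $x\in V$. We first prove that

$$\mathrm{Var}_\mu\big(\mu(f\mid\sigma_x)\big)\le 6nR^{2k}\,\mathscr E_\mu(f)+\frac1{2n}\mathrm{Var}_\mu(f). \tag{12}$$

Run the exploration from $(E,\{x\},g)$, and let $\alpha_\pm=\mu(\sigma_x=\pm1)$. For a leaf $\theta$ and a configuration $\xi$ on $V\setminus D_\theta$, let $\lambda_{\theta,\xi}$ be the restriction of $w_\theta\mu$ to the configurations equal to $\xi$ outside $D_\theta$. By (8), this measure has two atoms, which we write $(\pm,\xi)$, with masses $s_\theta\nu_\theta(\xi)\alpha_\pm$. Therefore

$$v_\theta:=\sum_\xi\mathrm{Var}_{\lambda_{\theta,\xi}}(f)=s_\theta\,\alpha_+\alpha_-\sum_\xi\nu_\theta(\xi)\big(f(+,\xi)-f(-,\xi)\big)^2 .$$

By superadditivity, $\sum_\theta v_\theta\le\mathrm{Var}_\mu(f)$.

Call $\theta$ good if $\mathrm{cw}(\eta_\theta)\le k$. Cutwidth is an increasing function, so by Lemma 1 the other leaves have total probability at most $1/(4n)$. Using (8) and the Cauchy–Schwarz inequality,

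$$\mathrm{Var}_\mu\big(\mu(f\mid\sigma_x)\big)=\alpha_+\alpha_-\big(\mu^+(f)-\mu^-(f)\big)^2\le\Big(\sum_\theta\sqrt{s_\theta v_\theta}\Big)^2\le2\sum_{\theta\text{ good}}v_\theta+\frac1{2n}\mathrm{Var}_\mu(f). \tag{13}$$

Let $\gamma=2/n^2$. Define $\tilde w_\theta\ge w_\theta$ by replacing each factor $w_1$ by $w_1+\gamma$, and define $\tilde\lambda_{\theta,\xi}$ from $\tilde w_\theta\mu$ as above. At each node of the tree, the two factors now add up to $1+\gamma$. The depth of the tree is at most $n^2/2$, so

$$\sum_\theta\tilde w_\theta\le(1+\gamma)^{n^2/2}\le3. \tag{14}$$

All the edges meeting $D_\theta$ have been explored. For a closed edge $e=uv$, the factor $e^{J_e\sigma_u\sigma_v}w_0$ is a product of one-site factors. For an open edge, the factor $e^{J_e\sigma_u\sigma_v}(w_1+\gamma)$ is a positive function of $(\sigma_u,\sigma_v)$, and the ratio of its maximum to its minimum is at most $e^{2\beta}(1+\gamma)/\gamma\le R$.

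Lemma 4 of appendix A thus applies to $\tilde\lambda_{\theta,\xi}$ on the graph $(D_\theta,\eta_\theta)$. For good $\theta$ it gives

$$\mathrm{Var}_{\lambda_{\theta,\xi}}(f)\le\mathrm{Var}_{\tilde\lambda_{\theta,\xi}}(f)\le nR^{2k}\,\mathscr E_{\tilde\lambda_{\theta,\xi}}(f).$$

We sum over $\theta$ and $\xi$. Superadditivity and (14) give $\sum_{\theta\text{ good}}v_\theta\le3nR^{2k}\mathscr E_\mu(f)$. With (13), this proves (12).

Now enumerate $V$ as $x_1,\dots,x_n$, and let $\mu_i$ be $\mu$ conditioned on the spins at $x_1,\dots,x_{i-1}$. This is an Ising measure on an induced subgraph, with some field. The random-cluster measure of that subgraph is dominated by $\phi_J$, so (12) holds for $\mu_i$ with the same $n$ and $k$. By orthogonality of martingale increments and superadditivity,

$$\mathrm{Var}_\mu(f)=\sum_{i=1}^n\mu\Big(\mathrm{Var}_{\mu_i}\big(\mu_i(f\mid\sigma_{x_i})\big)\Big)\le6n^2R^{2k}\mathscr E_\mu(f)+\frac12\mathrm{Var}_\mu(f).$$

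Theorem 3 follows from (4). ∎

### 5.3. Planar obstructions and the magnetization

Let $G$ be drawn on the sphere, and let $z=(z_1,z_2,z_3,z_4)$ be four points outside the drawing.

**Definition 3.** A *crossing pair* consists of a cycle separating $\{z_1,z_2\}$ from $\{z_3,z_4\}$ and a cycle separating $\{z_1,z_3\}$ from $\{z_2,z_4\}$. We denote by $N_z(\omega)$ the smallest number of vertices whose removal leaves $\omega$ without a crossing pair.

Two disjoint cycles cut the sphere into three regions, so they cannot separate four points from one another. Hence *every cycle of the first type meets every cycle of the second type*. Moreover, opening an edge increases $N_z$ by $0$ or $1$.

**Lemma 2.** *For all $J$ and $z$,*

$$\phi_J(N_z\le1)\ge\frac1{8n^3\rho_M(J)} .$$

*Proof.* Let $\delta=\phi_J(N_z\le1)$ and $\mu=\mu_{J,0}$. Since $\rho_M\ge1/2$, we may assume that $\delta\le1/(4n)$.

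Put $f(\sigma)=1$ if the subgraph induced by the plus sites contains a crossing pair, $f(\sigma)=-1$ if the subgraph induced by the minus sites contains one, and $f(\sigma)=0$ otherwise. The first two cases exclude each other.

Let $(\sigma,\omega)$ be the Edwards–Sokal coupling. A crossing pair of $\omega$ is connected, so $\sigma$ is constant on it. If $N_z(\omega)\ge2$, each vertex $x$ is avoided by some crossing pair of $\omega$, and so $f(\sigma^x)=f(\sigma)$. It follows that $\mathscr E_\mu(f)\le2n\delta$.

If $N_z(\omega)\ge1$, then $f(\sigma)$ is the sign of a cluster determined by $\omega$. The conditional mean of $fM$ given $\omega$ is then the size of this cluster. Hence

$$\mathrm{cov}_\mu(f,M)\ge1-\delta-n\delta\ge1/2.$$

By (4), $c_{\mathrm{int},M}\ge1/(8n\delta)$. We conclude with $\mathrm{Var}_\mu(M)\le n^2$. ∎

The next lemma is an integrated form of an argument of Grimmett and Piza [11].

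**Lemma 3.** *For $\epsilon>0$ and $m\ge1$,*

$$\phi_{(1+\epsilon)J}(N_z\le1)\;\phi_J(N_z\ge m)\le(1+\epsilon)^{1-m}.$$

*Proof.* Let $\phi^*(\omega)\propto(1+\epsilon)^{|\omega|}\phi_J(\omega)$. This is a random-cluster measure. It is dominated by $\phi_{(1+\epsilon)J}$, because $(1+\epsilon)(e^{2J_e}-1)\le e^{2(1+\epsilon)J_e}-1$.

The function $Y=(1+\epsilon)^{N_z-|\omega|}$ and the event $\{N_z\le1\}$ are both decreasing. By the FKG inequality,

$$\phi_{(1+\epsilon)J}(N_z\le1)\le\phi^*(N_z\le1)\le\frac{\phi^*(Y1_{N_z\le1})}{\phi^*(Y)}=\frac{\phi_J\big((1+\epsilon)^{N_z}1_{N_z\le1}\big)}{\phi_J\big((1+\epsilon)^{N_z}\big)} .$$

The numerator is at most $1+\epsilon$, and the denominator is at least $(1+\epsilon)^m\phi_J(N_z\ge m)$. ∎

### 5.4. The square lattice

*Proof of Theorem 4 (i).* With Corollary 1 at hand, we can follow the block recursion of [13]. Let $T(j,\ell)$ be the supremum of $T(J,g)$ on the rectangle with $j$ columns and $\ell$ rows, over all couplings at most $\beta$ and all fields.

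Let $\ell\ge3$ and $j\le\ell$. Let $B_1$ and $B_2$ consist of the first and the last $\lfloor\ell/3\rfloor$ rows. Lemma 5 of appendix B shows that Corollary 1 applies with $q=q_\ell=e^{-C(1+\tau\ell)}$.

Given $\sigma_{B_i}$, the other spins form an Ising model with some field on a rectangle with $\ell'=\ell-\lfloor\ell/3\rfloor$ rows. Each term on the right hand side of Corollary 1 is therefore at most $T(j,\ell')\mathscr E_\mu(f)$. This gives $T(j,\ell)\le2q_\ell^{-1}T(j,\ell')$. Applying this once in each direction,

$$T(\ell,\ell)\le4e^{2C(1+\tau\ell)}\,T(\ell',\ell'),\qquad 2\le\ell'\le\tfrac45\ell .$$

Lemma 4 gives $T(2,2)\le4e^{8\beta}\le4e^{4(1+\tau)}$. We iterate from $\ell=L$. There are $O(\ln L)$ steps, and the successive values of $\ell$ add up to at most $5L$. This proves (i). ∎

*Proof of Theorem 4 (ii) and (iii).* Since $\rho_M\ge1/2$, we may assume that $\beta>\beta_c$ in (ii).

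Suppose first that $L<1000$. The function $f=\sigma_x$ satisfies $\mathrm{cov}_\mu(f,M)\ge1$, and

$$\mathscr E_\mu(f)\le4\mu(\sigma\text{ is not constant})\le2^{n+2}e^{-2\beta}.$$

Hence $\rho_M(\beta)\ge ce^{2\beta}\ge ce^{\tau L/1000}$ for an absolute constant $c>0$.

Suppose now that $L\ge1000$, and put $r=\lfloor L/100\rfloor$. Take for $z_1,\dots,z_4$ centres of faces nearest to

$$(L/4,L/4),\quad(3L/4,L/4),\quad(L/4,3L/4),\quad(3L/4,3L/4).$$

Around each of the segments $[z_1,z_2]$ and $[z_1,z_3]$, consider two disjoint annuli. They consist of the points whose distance to the segment lies in $[0.05L,0.10L]$ and in $[0.12L,0.17L]$.

If each of the four annuli contains an open cycle surrounding its segment, then $N_z\ge2$. Otherwise one of them is crossed by a dual path. Some face at distance more than $r+1$ from the boundary is then joined by a dual path to a face at distance $r$ from it. By Theorem 1 (ii),

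$$\phi_\beta(N_z\le1)\le8rL^2e^{-\tau r}.$$

Lemma 2 now gives $\rho_M(\beta)\ge L^{-9}e^{\tau L/200}$, and (ii) is proved. Part (iii) follows from (i), (ii) and $2\rho_M\ge1$. ∎

### 5.5. General planar graphs

We use the theorem of Robertson, Seymour and Thomas [18]: a planar graph without an $r\times r$ grid minor has treewidth less than $6r$.

A graph of treewidth less than $t$ has a set of at most $t$ vertices whose removal leaves components of at most half its size. Place these vertices first, then place the components one after another, each ordered recursively. If there are $n$ vertices and the degrees are at most $\Delta$, this gives

$$\mathrm{cw}\le\Delta\,t\,(1+\log_2n). \tag{15}$$

*Proof of Theorem 5.* Fix a drawing of $G$, and let $\rho=\rho_M((1+\epsilon)J)$. Let $A_m$ be the event that $\omega$ has a $4m\times4m$ grid minor. We claim that on $A_m$ we have $N_z(\omega)\ge m$ for some $z$.

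In the grid $\{1,\dots,4m\}^2$, mark the four faces whose centres have both coordinates in $\{m+\frac12,3m+\frac12\}$. The boundaries of the rectangles

$$[i,4m+1-i]\times[i,2m+1-i],\qquad1\le i\le m,$$

are $m$ disjoint cycles separating the two lower marked faces from the two upper ones. Their transposes are $m$ disjoint cycles separating the two left marked faces from the two right ones.

Realize the minor by a subgraph $K$ of $\omega$, made of disjoint trees and of one edge for each edge of the grid. The grid is a subdivision of a 3-connected graph, so its embedding in the sphere is unique by Whitney's theorem. The faces of $K$ therefore correspond to the usual faces of the grid. Disjoint cycles of the grid lift to disjoint cycles of $K$ which separate the corresponding faces. Choosing the $z_i$ in the four marked faces of $K$ proves the claim.

The function $N_z$ depends only on the faces of $G$ containing the $z_i$, and $G$ has at most $2n$ faces. If $\phi_J(A_m)>1/(4n)$, there is thus a fixed $z$ with

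$$\phi_J(N_z\ge m)\ge\frac1{64n^5}.$$

Lemma 3, and Lemma 2 applied to $(1+\epsilon)J$, then give

$$(1+\epsilon)^{m-1}\le512\,n^8\rho .$$

Since $2\rho\ge1$, there is consequently an integer $1\le m\le C\epsilon^{-1}\ln(2n\rho)$ with $\phi_J(A_m)\le1/(4n)$. By [18] and (15), the hypothesis of Theorem 3 holds with $k=24m\Delta(1+\log_2n)$. That theorem gives

$$\ln T(J',g)\le\ln(12n^2)+4k(\beta+\ln n),$$

which is the announced bound. ∎

## 6. Concluding remarks

It is natural to ask whether simply $T(J,g)\le C\,T(J,0)$. This fails, even if $C$ may depend on the graph. Take the path on three vertices, with both couplings equal to $\beta$.

In zero field, every configuration can be led to the plus configuration while the number of unsatisfied edges never exceeds its initial value by more than one. Hence $T(J,0)=O(e^{2\beta})$.

Now take $g=\beta(-\frac13,\frac23,-\frac13)$. The two constant configurations have the same weight, and their probabilities tend to $1/2$ as $\beta\to\infty$. Each of the three flips out of the minus configuration has rate $e^{-8\beta/3}$. Testing (4) on the indicator of that configuration gives

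$$T(J,g)\ge c\,e^{8\beta/3}\ge c'\,T(J,0)^{4/3}.$$

A comparison valid for all planar graphs at the same temperature must therefore involve a power larger than one.

We have not proved such a comparison. Outside the homogeneous square lattice, our bound is quasi-polynomial and requires the factor $1+\epsilon$. For non planar graphs we only have the static bound of Theorem 3. Whether $T(J',g)\le(2n\rho_M(J))^C$ holds on every graph, for all $J'\le J$ and all $g$, is left open. This would be a counterpart, for external fields, of Peres's conjecture on monotonicity in the couplings, stated in [16].

## A. Appendix

We recall the canonical path bound (see [3]), in a form which allows arbitrary one-site factors.

**Lemma 4.** *Let $(D,\eta)$ be a graph of cutwidth at most $k$. Let*

$$\lambda(\sigma)=\prod_{x\in D}a_x(\sigma_x)\prod_{uv\in\eta}a_{uv}(\sigma_u,\sigma_v),$$

*where all factors are positive and $\max a_{uv}\le R\min a_{uv}$, with $R\geq 1$. Then $\mathrm{Var}_\lambda(f)\le|D|\,R^{2k}\mathscr E_\lambda(f)$ for all $f$.*

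*Proof.* We may assume that $\lambda$ is a probability measure. Order $D$ so as to achieve the cutwidth. Given $\sigma$ and $\sigma'$, let $\zeta_i$ agree with $\sigma'$ on the first $i$ sites and with $\sigma$ on the others. Define $\zeta_i'$ by exchanging the roles of $\sigma$ and $\sigma'$.

The products $\lambda(\sigma)\lambda(\sigma')$ and $\lambda(\zeta_i)\lambda(\zeta_i')$ differ only through the edges leaving the first $i$ sites. Hence

$$\lambda(\sigma)\lambda(\sigma')\le R^{2k}\lambda(\zeta_i)\lambda(\zeta_i').$$

Moreover, $(\zeta_i,\zeta_i')$ determines $(\sigma,\sigma')$. Apply these two facts with $i-1$ and with $i$. They show that the pairs $(\sigma,\sigma')$ giving a prescribed step $(\zeta_{i-1},\zeta_i)$ have total mass at most $R^{2k}(\lambda(\zeta_{i-1})\wedge\lambda(\zeta_i))$. Therefore

$$\mathrm{Var}_\lambda(f)\le\frac{|D|}2\sum_i\sum_{\sigma,\sigma'}\lambda(\sigma)\lambda(\sigma')\big(f(\zeta_i)-f(\zeta_{i-1})\big)^2\le|D|\,R^{2k}\mathscr E_\lambda(f).\qquad∎$$

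## B. Appendix

This appendix derives from Theorem 1 (i) the estimate used in section 5.4.

**Lemma 5.** *Consider a rectangle with $\ell\ge3$ rows and at most $\ell$ columns. Let $B_1$ and $B_2$ be its first and last $\lfloor\ell/3\rfloor$ rows. There is an absolute constant $C$ such that, for all $\beta>0$ and $i=1,2$,*

$$\phi^{B_i}_\beta(B_1\not\leftrightarrow B_2)\ge e^{-C(1+\tau\ell)}.$$

*Proof.* All the edges leaving $B_1$ are closed with probability at least $e^{-2\beta\ell}\ge e^{-(1+\tau)\ell}$. This suffices if $\ell\le100$ or $\tau\ge c_0$.

Otherwise put $r=\lfloor\min(\ell/100,c_0/\tau)\rfloor\ge1$, with $c_0/0=\infty$. Extend the band between $B_1$ and $B_2$ by $\ell$ columns on each side, and wire the boundary of the extended band. On the edges of the original band, the resulting measure dominates $\phi_\beta^{B_i}$.

Any dual path crossing the original band from left to right separates $B_1$ from $B_2$. Such a path exists as soon as $O(\ell/r)$ suitably overlapping rectangles of size $2r\times r$ or $r\times2r$, placed along the middle line of the band, are crossed in their long direction by dual paths. These events are decreasing, and each has probability at least $c_0$ by Theorem 1 (i). By the FKG inequality, they all occur with probability at least $c_0^{O(\ell/r)}$. Since $\ell/r=O(1+\tau\ell)$, the lemma follows. ∎
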